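# THE COMPLEXITY OF EXPECTED UTILITY AND PENALTY IN LINEAR PROGRAMMING WITH INDEPENDENT RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix an increasing concave utility $u$ on a compact interval, computable in polynomial time and with slope bounded away from zero. We ask when a linear program with independent, finitely supported objective coefficients can be solved in the expected utility sense, to $k$ binary digits, in time polynomial in $k$ and the input length. We prove that this is possible if $u$ can be uniformly approximated within $2^{-k}$ by a sum of $k^{O(1)}$ complex exponentials. Under an almost-everywhere form of the randomized Exponential Time Hypothesis, it is possible for no other $u$. When $u$ has concave risk tolerance, the same criterion governs the dual penalty.

## KEY WORDS

Stochastic Linear Programming; Expected Utility; Penalty Methods; Computational Complexity

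## 1. INTRODUCTION

A decision maker with an increasing concave utility $u$ chooses $x\in R^n$ under linear constraints and receives $c^tx$, where the vector $c$ is random. In terms of certainty equivalents the problem is

$$\text{(CE-P)}\qquad \max\{V(x)\triangleq u^{-1}Eu(c^tx):\ Ax\le b,\ x\ge0\}.$$

Ben-Tal and Teboulle ([2], see also [3]) showed that $V$ is concave when $u$ is a *CRT-utility*, that is, when its risk tolerance $-u'/u''$ is concave. They derived the dual

$$\text{(CE-D)}\qquad \inf_{y\ge0}\{b^ty+P_u(y)\},\qquad P_u(y)\triangleq\sup_{x\ge0}\{V(x)-y^tAx\},$$

in which $P_u$ acts as a penalty for the stochastic constraints $A^ty\ge c$.

Convexity does not make these programs easy, since $n$ independent two-valued coefficients already give $2^n$ scenarios. In [2] the exponential utility is singled out because, under independence, its penalty splits into one-dimensional terms. For other utilities an additive surrogate and a mean-variance approximation are proposed. This leaves a basic question: *for which utilities can the original programs be solved efficiently?*

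We answer it for independent, finitely supported coefficients and accuracy $2^{-k}$. The utility is any fixed polynomial-time computable concave function on a compact interval, with slope bounded below by a positive number. Define its *exponential rank* $\rho(k)$ as the least number of complex exponentials whose linear combination approximates $u$ uniformly within $2^{-k}$. The results are as follows.

(i) If $\rho$ is polynomially bounded, then (CE-P) can be solved in deterministic polynomial time. The exponentials need not be supplied.

(ii) For *every* such utility, a solver for (CE-P) can be used, in randomized time polynomial in $k$, to decide the satisfiability of 3-CNF formulas with $\frac13\log_2\rho(k)-O(\log k)$ variables.

(iii) Hence, under the form (H) of the Exponential Time Hypothesis stated in section 5, **(CE-P) is solvable in polynomial time if and only if $\rho$ is polynomially bounded.** For CRT-utilities the same holds for computing $P_u$.

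Under (H), then, the factorization that makes the exponential penalty additive accounts for all the tractable cases. The HARA utilities in our class are tractable, but a twice differentiable splice of two of them can be NP-hard under randomized reductions. Some tractable utilities have a fifth derivative nowhere, while some infinitely differentiable ones are intractable under (H). The lower bounds concern high accuracy, and do not restrict sampling methods whose cost is polynomial in the reciprocal of the error.

Earlier hardness results in stochastic programming concern piecewise linear recourse functions (Dyer and Stougie [6], Hanasusanto, Kuhn and Wiesemann [8], Buchheim [5]). On the positive side, Li and Deshpande [14] expanded a utility in exponentials in order to exploit independence, and obtained approximation schemes for combinatorial problems. Tepelyan and Lam [15] treat the logarithmic utility by a Laplace transform. Statement (i) builds on that idea (see also [4] on exponential sums and [12] on the computational role of Gevrey smoothness). Our main contribution is the converse (ii). We know of no earlier lower bound for these programs that applies to an arbitrary utility. The nearest result in spirit is that of Alman, Chu, Schild and Song [1], who relate the cost of kernel matrix computations to polynomial approximability.

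Section 2 expresses $\rho$ through Fourier coefficients. The algorithm is given in section 3 and the converse in section 4. Section 5 contains the classification and examples.

## 2. THE EXPONENTIAL RANK OF A UTILITY FUNCTION

We normalize the wealth interval to $[0,1]$. Let $\mathcal U$ be the class of functions $u$ on $[0,1]$ such that:

(i) $u$ is continuous and concave, $u(0)=0$, $u(1)=1$, and $\kappa\triangleq u'(1-)>0$.

(ii) $u$ is polynomial-time computable in the usual sense [13]. Thus, for rational $t$, $u(t)$ can be found within $2^{-k}$ in time polynomial in $k$ and the length of $t$, and $u(2^{-J(k)})\le2^{-k}$ for some integer polynomial $J(k)\ge k$.

By concavity,

$$\kappa|s-t|\le|u(s)-u(t)|\le u(|s-t|).\tag{2.1}$$

Hence accuracy in $V$ and accuracy in expected utility are interchangeable, at a polynomial cost in the number of digits. The only property of CRT-utilities that we use is the concavity of $V$.

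The coefficients $c_1,\dots,c_n$ are independent. Each is given by a finite list of rational values and probabilities, and constants are allowed. The domain of $V$ is the rational polyhedron

$$D=\{x\ge0:\ c^tx\in[0,1]\text{ with probability }1\}.$$

We assume that $X=\{x\ge0:Ax\le b\}$ is a nonempty rational polytope contained in $D$. For a fixed $u\in\mathcal U$ there are three tasks.

**(VAL)** Compute the optimal value of (CE-P) within $2^{-k}$.

**(SOL)** Find $x\in X$ with $V(x)$ within $2^{-k}$ of the optimal value.

**(PEN)** For a CRT-utility only: given $c$ with $D$ bounded, and rational $A$ and $y\ge0$, compute $P_u(y)=\max_{x\in D}\{V(x)-y^tAx\}$ within $2^{-k}$.

The *size* $N\ge2$ of an instance is $k$ plus the binary length of the data. We write $C$ for absolute constants, $a$ for sufficiently large integers depending only on $u$, and $e(s)=e^{2\pi is}$.

**Definition 2.1.** For $k\ge1$, $\rho(k)=\rho_u(k)$ is the least $R$ for which there are complex numbers $w_l,\lambda_l$ with

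$$\Big|u(t)-\sum_{l=1}^Rw_le^{\lambda_lt}\Big|\le2^{-k}\qquad(0\le t\le1).$$

To study $\rho$ we cut $u$ into periodic pieces. Let $\omega(s)=e^{-1/s}$ for $s>0$ and $\omega(s)=0$ otherwise, and put

$$\varphi(s)=\frac{\omega(\frac23-s)}{\omega(\frac23-s)+\omega(s-\frac13)},\qquad\chi(s)=\varphi(s)-\varphi(2s).$$

Then $\varphi(s)+\varphi(1-s)=1$, $0\le\chi\le1$, $\chi(\frac13)=1$, and $\chi$ vanishes outside $[\frac16,\frac23]$.

The function $\chi$ is a standard Gevrey cutoff, with $|\chi^{(l)}|\le C^{l+1}(l!)^2$. Its Fourier coefficients on $[0,1]$ are therefore at most $C\exp(-|\xi|^{1/2}/C)$. So for each $K$ there is a trigonometric polynomial $\chi_K$ with

$$\deg\chi_K\le CK^2,\qquad|\chi-\chi_K|\le2^{-K}\ \text{ on }[0,1].\tag{2.2}$$

One can compute $\chi_K$ in time polynomial in $K$ by interpolation at equally spaced points.

Let $f(t)=u(t)-t$. For an affine map $\psi:[0,1]\to[0,1]$, the *piece* $G=G_\psi$ is the 1-periodic function with

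$$G(s)=\chi(s)f(\psi(s))\qquad(0\le s\le1).$$

It is *dyadic of depth* $d\ge0$ if $\psi(s)=2^{-d}s$ or $\psi(s)=1-2^{-d}s$.

The function $f\circ\psi$ is concave with values in $[0,1]$, so on $[\frac16,\frac23]$ its slope is monotone and at most 6 in modulus. Thus $G'$ has variation at most $C$, and the Fourier coefficients satisfy $|\hat G(\xi)|\le C/(1+\xi^2)$. For the set of large frequencies

$$S_G(k)=\{\xi\in Z:\ |\hat G(\xi)|\ge2^{-k}\}$$

this gives

$$S_G(k)\subset[-C2^{k/2},C2^{k/2}],\qquad\sum_{\xi\notin S_G(k)}|\hat G(\xi)|\le C2^{-k/2}.\tag{2.3}$$

We shall twice use the polynomial $\mathrm{Maj}_n(p)=\Pr\{\mathrm{Binomial}(n,p)>n/2\}$. By Hoeffding's inequality,

$$\mathrm{Maj}_n(p)\le e^{-n/200}\ \ (0\le p\le0.45),\qquad1-\mathrm{Maj}_n(p)\le e^{-n/200}\ \ (0.55\le p\le1).\tag{2.4}$$

**Lemma 2.1.** *Let $J=J(k+2)$ and $\ell=k+4+\lceil\log_2J\rceil$. For each of the $2J$ dyadic pieces $G_\psi$ of depth less than $J$, let $T_\psi$ be a trigonometric polynomial with $|G_\psi-T_\psi|\le2^{-\ell}$. Then*

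$$\tilde u(t)=t+\sum_\psi\mathrm{Maj}_{200\ell}\big(2^{-\psi^{-1}(t)}\big)\,T_\psi\big(\psi^{-1}(t)\big)\tag{2.5}$$

*satisfies $|u-\tilde u|\le2^{-k-1}$ on $[0,1]$. Here $\psi^{-1}$ is the affine inverse on the whole line.*

**Proof:** By telescoping,

$$\sum_\psi\chi(\psi^{-1}(t))=1-\varphi(2^Jt)-\varphi(2^J(1-t)).$$

The right side lies in $[0,1]$. It equals 1 except within $2^{-J}$ of the endpoints, where $0\le f\le2^{-k-2}$. So $f(t)$ is within $2^{-k-2}$ of $\sum_\psi\chi(\psi^{-1}(t))f(t)$.

Fix $\psi$ and put $s=\psi^{-1}(t)\ge0$. Then $\chi(s)f(t)$ equals $G_\psi(s)$ for $s\le\frac23$ and is zero otherwise. Moreover $G_\psi$ vanishes on $[\frac23,\frac76]$, while $2^{-2/3}>0.55$ and $2^{-7/6}<0.45$. By (2.4), $\chi(s)f(t)$ is within $2^{-\ell}$ of $\mathrm{Maj}_{200\ell}(2^{-s})G_\psi(s)$. Replacing $G_\psi$ by $T_\psi$ costs another $2^{-\ell}$. These errors total at most $4J2^{-\ell}\le2^{-k-2}$. □

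The next result shows that $\rho$ essentially counts large frequencies.

**Theorem 2.1.** *Let $u\in\mathcal U$ and $k\ge2$.*

*(i) Every piece $G$ satisfies $|S_G(k)|\le Ck^2\rho(k+3)$.*

*(ii) Some dyadic piece $G$ of depth less than $k^a$ satisfies $\rho(k)\le k^a(1+|S_G(ak)|)$. In particular $\rho(k)\le2^{O(k)}$.*

**Proof:** (i) The function $t$ is a uniform limit of combinations of two exponentials. Hence $f$ is within $2^{-k-2}$ of an exponential sum with $\rho(k+3)+2$ terms. Compose this sum with $\psi$ and multiply by $\chi_{k+3}$. The result is an exponential sum $Q$ with $R\le Ck^2\rho(k+3)$ terms and $|G-Q|\le2^{-k-1}$ on $[0,1]$.

Consider the operator on $L^2[0,1]$ with kernel $G(s+s')$. It maps $e(-\xi s)$ to $\hat G(\xi)e(\xi s)$, so its singular values are the numbers $|\hat G(\xi)|$.

Divide $[0,1]^2$ into 144 equal squares. On each, $s+s'$ ranges over an interval of length $\frac16$. If that interval contains an integer, the kernel vanishes on the square. Otherwise the kernel is within $2^{-k-1}$ of $Q(s+s')$ or of $Q(s+s'-1)$. Each of these is a sum of $R$ products of a function of $s$ and a function of $s'$.

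The operator is therefore within $2^{-k-1}$, in norm, of an operator of rank at most $144R$. So at most $144R$ singular values reach $2^{-k}$.

(ii) In Lemma 2.1, let $T_\psi$ be the Fourier series of $G_\psi$ restricted to $S_{G_\psi}(ak)$. This is allowed by (2.3), since $\ell=O(k)$. Approximating the term $t$ in (2.5) by two exponentials, we get

$$\rho(k)\le2+2J(200\ell+1)\max_\psi|S_{G_\psi}(ak)|.$$

The last assertion follows from (2.3). □

## 3. THE PRIMAL PROBLEM AND THE PENALTY: A GENERAL ALGORITHM

The definition of $\rho$ only asserts that a short expansion exists. To find one we use aliasing modulo primes, a technique from sparse Fourier algorithms (see Iwen [11]).

**Lemma 3.1.** *Given a dyadic piece $G$ of depth $d$, and integers $\ell\ge1$ and $R\ge\rho(C\ell)$, one can compute a trigonometric polynomial $T$ with $|G-T|\le2^{-\ell}$ in time polynomial in $d,\ell,R$.*

**Proof:** By (2.3), choose $m=O(\ell)$, $m\ge\ell$, so that $S_G(m)\subset[-2^m,2^m]$ and the coefficients outside $S_G(m)$ have total modulus at most $2^{-\ell-1}$. Put $\epsilon=2^{-2m-10}$. Likewise choose $m'=O(\ell)$, $m'\ge m$, so that $S'=S_G(m')\subset[-2^{m'},2^{m'}]$ and the coefficients outside $S'$ have total modulus at most $\epsilon$. Theorem 2.1(i) gives a known bound $R'=O(\ell^2R)$ on $|S'|$.

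For a prime $p$ and a residue $\sigma$, we can compute within $\epsilon$ the number

$$G_{p,\sigma}(t)\triangleq\frac1p\sum_{l=0}^{p-1}e(-\sigma l/p)\,G(t+l/p)=\sum_{\xi\equiv\sigma\ (p)}\hat G(\xi)e(\xi t).$$

Say that $p$ *isolates* $\xi$ if no element of $S'\setminus\{\xi\}$ is congruent to $\xi$ modulo $p$. The computed $G_{p,\xi}(t)$ is then within $2\epsilon$ of $\hat G(\xi)e(\xi t)$.

Use the first $2R'(m'+1)+1$ primes. A nonzero integer of modulus at most $2^{m'+1}$ has at most $m'+1$ prime factors. Hence each $\xi\in[-2^m,2^m]$ is isolated by more than half of these primes.

Let $\tau=2^{-m-2}$. For every $p,\sigma$ with nonzero computed values, round

$$\frac1{2\pi\tau}\arg\frac{G_{p,\sigma}(\tau)}{G_{p,\sigma}(0)}$$

to an integer, and list that integer if it lies in $[-2^m,2^m]$. Suppose $\xi\in S_G(m)$, $p$ isolates $\xi$, and $\sigma\equiv\xi$. Both values then have relative error at most $2^{-m-9}$, and $|2\pi\xi\tau|\le\pi/2$. The displayed number is therefore within $1/100$ of $\xi$. So the list contains $S_G(m)$.

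For each distinct listed $\xi$, estimate $\hat G(\xi)$ by the medians over $p$ of the real and imaginary parts of $G_{p,\xi}(0)$. The error is at most $3\epsilon$. The resulting polynomial $T$ satisfies $|G-T|\le2^{-\ell-1}+3\epsilon\,2^{m+2}\le2^{-\ell}$. □

We also need a standard consequence of the ellipsoid method.

**Lemma 3.2.** *Let $g$ be continuous and concave on a rational polytope $X$, with a known bound $|g|\le M$. Given an oracle for $g$ to any prescribed number of digits, a point of $X$ that maximizes $g$ within $2^{-k}$ can be found in oracle-polynomial time.*

**Proof:** By linear programming, pass to the affine hull of $X$. The set $\{(x,z):x\in X,\ -M-1\le z\le g(x)\}$ is then a convex body with known inner and outer balls, and the oracle gives a weak membership test for it. For such bodies, weak linear optimization takes oracle-polynomial time [7, §4.3]. Moving the output slightly toward the center of the inner ball makes it feasible. □

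**Theorem 3.1.** *Let $u\in\mathcal U$. Given an instance of size $N$ and an integer $R\ge\rho(N^a)$, a deterministic algorithm performs (VAL) and (SOL) in time $(NR)^a$. If $u$ is a CRT-utility, the same holds for (PEN).*

**Proof:** Lemmas 2.1 and 3.1 produce the approximation (2.5) to any fixed polynomial number of digits, in time polynomial in $NR$. The function $\tilde u(t)-t$ is a combination of polynomially many terms $e^{-\lambda t}$ and $e^{-\lambda(1-t)}$ with $\mathrm{Re}\,\lambda\ge0$. Its coefficients and exponents have modulus at most $2^{N^{O(1)}}$.

For $x\in D$, write $c^tx=w+\sum_jY_j$, where $w\ge0$ is the least value of $c^tx$ and the $Y_j\ge0$ are independent. Then

$$Ee^{-\lambda c^tx}=e^{-\lambda w}\prod_jEe^{-\lambda Y_j}.$$

Each factor has modulus at most 1 and is computable to polynomially many digits. The same applies to $1-c^tx$. So we can evaluate $Eu(c^tx)$, and then $V(x)$ by bisection and (2.1).

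Now apply Lemma 3.2 to $Eu(c^tx)$ on $X$ or, for a CRT-utility, to $V(x)-y^tAx$ on $D$. The accuracy it requests is polynomial in $N$ and does not depend on $R$. □

## 4. THE CONVERSE: AN INDUCED SATISFIABILITY TEST

A utility of large rank need have no kink or other local feature on which to base a reduction. We know only that one of its pieces has many large frequencies, at unknown positions. We shall hash these frequencies onto truth assignments, and use independent random variables as a filter that suppresses the assignments violating a given formula.

A *coin sum* is a random variable $Z=w+\sum_{j=1}^n\alpha_jB_j$ with all its values in $(0,1)$. Here the $B_j$ are independent 0–1 variables, and $w$, $\alpha_j$ and $q_j=\Pr(B_j=1)\in(0,1)$ are rational.

**Lemma 4.1.** *With an oracle for any one of the three tasks, $Eu(Z)$ can be computed within $2^{-K}$, for every coin sum $Z$, in time polynomial in $K$ and the length of the data. For (SOL) the procedure is randomized and fails with probability at most $2^{-K}$. In all queries each coefficient takes at most two values.*

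**Proof:** By deleting or complementing coins we may assume that all $\alpha_j>0$. Let $\tau>0$ be the distance from the values of $Z$ to $\{0,1\}$.

*(VAL).* Take $c=(w,\alpha_1B_1,\dots,\alpha_nB_n)$ and $X=\{\mathbf 1\}$, where $\mathbf 1=(1,\dots,1)$. Then $Eu(Z)=u(V(\mathbf 1))$.

*(PEN).* For the same $c$, the set $D$ is bounded and contains the cube $\|x-\mathbf 1\|_\infty\le\tau$. Since $V$ is concave with values in $[0,1]$, it has a supergradient at $\mathbf 1$ with entries at most $1/\tau$ in modulus. Hence

$$V(\mathbf 1)=\min_{\|z\|_\infty\le1/\tau}\{P(z)+z^t\mathbf 1\},\qquad P(z)=\max_{x\in D}\{V(x)-z^tx\}.$$

The convex function $P(z)$ is the penalty for $A=z^t$ and $y=1$. Lemma 3.2 computes the minimum.

*(SOL).* Let $u'$ be the right derivative. It is nonincreasing, with values in $[\kappa,1/\tau]$ on $[\tau,1)$. With $Z_j=w+\sum_{l\le j}\alpha_lB_l$, we have

$$Eu(Z)=u(w)+\sum_jq_j\alpha_j\int_0^1Eu'(Z_{j-1}+\alpha_jv)\,dv.$$

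In the $j$-th integral replace $v$ by $\sum_{l=1}^L2^{-l}B'_l$, with new fair coins $B'_l$, and add any $\theta\in[0,2^{-L}\alpha_j]$ to the argument of $u'$. This gives a Riemann sum of a monotone function, with error at most $2^{-L}/\tau$.

So it suffices to solve the following problem. Given a coin sum, again denoted by $Z$, and a positive rational $\theta_0\le\min(\tau/2,\min_j\alpha_j)$, approximate $Eu'(Z+\theta)$ for some $\theta\in[0,\theta_0]$ of our choice.

Put $g_j(t)=Eu'(Z_{j-1}+t)$. Conditioning on one coin at a time gives

$$Eu'(Z+\theta)=g_1(\theta)\prod_{j=1}^n\Big(1-q_j+q_j\frac{g_j(\theta+\alpha_j)}{g_j(\theta)}\Big).\tag{4.1}$$

Divide $[0,\theta_0]$ into $2^{L'}$ equal intervals and choose one of them, $[\theta,\theta+h]$, at random. The $2n$ functions $g_j(\cdot)$ and $g_j(\cdot+\alpha_j)$ are monotone. By Markov's inequality, all of them oscillate by at most $\eta$ on this interval, except with probability $2n2^{-L'}/(\tau\eta)$. Assume that they do. Then $g_1(\theta)$ is within $\eta$ of $(u(w+\theta+h)-u(w+\theta))/h$, which we can compute.

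To find the $j$-th ratio in (4.1), take a new coin $B$ of probability $p$. Maximize over $0\le v\le h$ the expected utility of

$$Z_{j-1}+(\theta+h-v)+(\alpha_j-h+2v)B.$$

This is an instance of (CE-P) whose feasible set is a segment. The slope of the expected utility in $v$ is almost everywhere within $\eta$ of

$$\Delta=p\,g_j(\theta+\alpha_j)-(1-p)\,g_j(\theta).$$

Request a $v$ that is optimal within $\eta h$ in expected utility. If $v\ge h/2$, comparison with $0$ gives $\Delta\ge-3\eta$. If $v<h/2$, comparison with $h$ gives $\Delta\le3\eta$.

As a function of $p$, $\Delta$ is affine with slope at least $2\kappa$. Its root $p^*$ lies in $[\frac12,1)$, and the required ratio is $(1-p^*)/p^*$. Bisection on $p$ therefore determines the ratio within $O(\eta/\kappa)$.

The factors in the product in (4.1) lie in $[0,1]$, so the total error is $O(n\eta/(\kappa\tau))$. Polynomial values of $L$, $\log(1/\eta)$ and $L'$ give the stated accuracy and failure probability. □

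The next lemma allows complex weights and sums that wind around the period. Its first step is the interpolation device of counting complexity [16]. For $I\subset\{1,\dots,n\}$, write $z^I=\prod_{j\in I}z_j$ and $\gamma_I=\sum_{j\in I}\gamma_j$.

**Lemma 4.2.** *Let $G$ be a dyadic piece of depth $d$. Let the $\gamma_j$ be rational, and let the $z_j$ be complex with rational real and imaginary parts. With an oracle for the expected utility of coin sums, the number*

$$\Lambda=\sum_Iz^IG(\gamma_I)\tag{4.2}$$

*can be computed within $2^{-K}$ in time polynomial in $d$, $K$ and the length of the data.*

**Proof:** (i) First consider a sum

$$\sum_Iz^If(w+\beta_I)\tag{4.3}$$

with all $w+\beta_I\in(0,1)$. If the $z_j$ are positive, it equals $\prod_j(1+z_j)\cdot(Eu(Z)-EZ)$ for the coin sum with $\alpha_j=\beta_j$ and $q_j=z_j/(1+z_j)$.

In general, write $z_j=\pi_j(i)$, where $\pi_j$ is a cubic polynomial with positive rational coefficients. With $\pi_j(v)$ in place of $z_j$, the sum (4.3) is a polynomial in $v$ of degree at most $3n$. Evaluate it at $v=1,\dots,3n+1$, and extrapolate to $v=i$ by Lagrange's formula. Errors grow by a factor of at most $2^{O(n\log(n+1))}$.

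(ii) Let $Q=12n$, and write $\gamma_j=\sigma_j/Q+\beta_j$ with $\sigma_j$ an integer and $0\le\beta_j<1/Q$. By orthogonality of characters modulo $Q$,

$$\Lambda=\frac1Q\sum_{\sigma,l=0}^{Q-1}e(-l\sigma/Q)\sum_I\Big(\prod_{j\in I}z_je(l\sigma_j/Q)\Big)G(\sigma/Q+\beta_I).$$

Since $0\le\beta_I<\frac1{12}$, the terms with $\sigma/Q\notin[\frac1{12},\frac23]$ vanish. In the remaining terms the argument $s=\sigma/Q+\beta_I$ lies in $[\frac1{12},\frac34]$. There $G(s)=\chi(s)f(\psi(s))$ and $\psi(s)\in(0,1)$.

Replace $\chi$ by $\chi_{K'}$ from (2.2). Each of its terms factors as

$$e(\xi s)=e(\xi\sigma/Q)\prod_{j\in I}e(\xi\beta_j),$$

and the product can be absorbed into the weights. We are left with polynomially many sums of the form (4.3).

The replacement of $\chi$ costs at most $Q2^{-K'}\prod_j(1+|z_j|)$. Rounding the weights within $\eta\le1$ changes a sum (4.2) or (4.3) by at most $n\eta\prod_j(2+|z_j|)$. So polynomially many digits suffice throughout. □

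We now build the filter.

**Lemma 4.3.** *Given a 3-CNF formula with $r$ variables and $m\ge1$ clauses, put $\epsilon=1/(8m^2)$. One can construct in polynomial time a product*

$$F(h)=\prod_\nu\big(1+z_\nu e(\nu^th)\big),\qquad h\in(R/Z)^r,$$

*with integer vectors $\nu$ and rational $z_\nu$, such that:*

*(i) if the formula is unsatisfiable, then $|F|\le e^{-7\epsilon/8}$ everywhere;*

*(ii) if it is satisfiable, then $|F|\ge e^{-3\epsilon/8}$ on a box each of whose sides is $[0,\frac18)$ or $[\frac12,\frac58)$.*

**Proof:** Set the variables independently, the $j$-th being true with probability $\mathrm{Maj}_{800m}(\cos^2\pi h_j)$. Let $H(h)$ be the expected number of violated clauses. Each clause involves at most three variables, so $H=\sum_\nu H_\nu e(\nu^th)$ has polynomially many terms, with computable rational coefficients. Since $0\le H\le m$, Parseval's identity gives $\sum_\nu|H_\nu|^2\le m^2$.

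If the formula is unsatisfiable, then $H\ge1$ everywhere. Otherwise take a satisfying assignment, and use the side $[0,\frac18)$ for its true variables and $[\frac12,\frac58)$ for its false ones. On this box, (2.4) shows that each clause is violated with probability at most $e^{-4m}$. Hence $H\le\frac14$ there.

Put $z_\nu=-\epsilon H_\nu$. Since $\big|\log|1+w|-\mathrm{Re}\,w\big|\le|w|^2$ for $|w|\le\frac12$, we get

$$\big|\log|F|+\epsilon H\big|\le\epsilon^2m^2=\epsilon/8.$$

Both assertions follow. □

**Theorem 4.1.** *Let $u\in\mathcal U$, and let an oracle be given for (VAL), for (SOL), or, if $u$ is a CRT-utility, for (PEN). There is a randomized algorithm which takes an integer $k\ge2$ and a 3-CNF formula with $r$ variables, and runs in time polynomial in $k$ and the length of the formula. With probability at least $2/3$:*

*(i) it rejects if the formula is unsatisfiable;*

*(ii) it accepts if the formula is satisfiable and $\rho(k)\ge k^a8^r$.*

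*In its queries each coefficient takes at most two values.*

**Proof:** Let $a_0$ be the constant of Theorem 2.1(ii). Put $a=a_0+4$ and $k_1=a_0k$. If $\rho(k)\ge k^a8^r$, then some dyadic piece of depth less than $k^{a_0}$ satisfies

$$|S_G(k_1)|\ge10\cdot8^r.\tag{4.4}$$

We apply the following test to every dyadic piece of depth less than $k^{a_0}$, and accept if one of them passes.

*The test.* For $q=2^L$, the discrete Fourier coefficients of $G$ are

$$\tilde G(\xi)=\frac1q\sum_{l=0}^{q-1}G(l/q)e(-\xi l/q)=\sum_{\xi'\equiv\xi\ (q)}\hat G(\xi').$$

Since $|\hat G(\xi)|\le C/(1+\xi^2)$, we can fix $L=O(k)$, $L\ge4$, so that $S=S_G(k_1)$ lies in $[-q/16,q/16]$ and $|\tilde G|\ge2^{-k_1-1}$ on $S$.

Choose $\alpha,\beta$ uniformly from $\{0,1/q,\dots,(q-1)/q\}^r$. Choose $v_1,\dots,v_L$ uniformly from $\{1,\dots,W\}$, where $W=10L$. All choices are independent. With $F$ from Lemma 4.3 and an integer $M$ specified below, let

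$$\Lambda=\sum_{\xi\bmod q}\tilde G(\xi)\,F(\xi\alpha+\beta)^M\prod_{l=1}^L\big(1+v_le(\xi2^{-l})\big).\tag{4.5}$$

The multiplier of $\tilde G(\xi)$ is a product of factors $1+z_je(\xi\gamma_j)$, where each $\gamma_j$ is a multiple of $1/q$ and $z_j$ does not depend on $\xi$. Expanding the product and inverting the discrete Fourier transform gives $\Lambda=\sum_Iz^IG(\gamma_I)$. After rounding the weights, we can therefore compute $\Lambda$ by Lemmas 4.1 and 4.2. No knowledge of $S$ is needed.

Define

$$\Lambda_0=q(1+W)^Le^{-7\epsilon M/8},\qquad\Lambda_1=2^{-k_1-1}(2W+1)^{-L}e^{-3\epsilon M/8}.$$

Take $M=O(m^2k\log k)$ so large that $\Lambda_1\ge4\Lambda_0$. Compute $|\Lambda|/\Lambda_0$ within $\frac12$, and let the piece pass if the result exceeds 2. This takes polynomial time. For (SOL), make the total failure probability of all uses of Lemma 4.1 at most $1/10$.

*Proof of (i).* By Lemma 4.3(i) and $|\tilde G|\le1$, we have $|\Lambda|\le\Lambda_0$ for every piece and all random choices.

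*Proof of (ii).* Let $G$ satisfy (4.4). We use pairwise independent hashing, in the manner of [17].

Take distinct $\xi,\xi'\in S$ and a coordinate $j$. Modulo 1, $\xi\alpha_j+\beta_j$ is uniform on the grid and independent of $\alpha_j$. The difference $(\xi'-\xi)\alpha_j$ is uniform on a subgroup of the grid. This subgroup contains $\frac18$, because $q$ is a power of 2 and $0<|\xi'-\xi|\le q/8$. So, conditionally on $\xi\alpha_j+\beta_j$, the point $\xi'\alpha_j+\beta_j$ falls in each eighth of the circle with probability $\frac18$.

It follows that the events "$\xi\alpha+\beta$ lies in the box of Lemma 4.3(ii)", for $\xi\in S$, are pairwise independent and have probability $8^{-r}$. By Chebyshev's inequality and (4.4), one of them occurs with probability at least $9/10$. Fix such $\alpha,\beta$, and put

$$\Phi(t)=\sum_{\xi\bmod q}\tilde G(\xi)F(\xi\alpha+\beta)^Me(\xi t),\qquad t=0,\tfrac1q,\dots,\tfrac{q-1}q.$$

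No Fourier coefficient exceeds the maximum modulus of the function, so

$$\max_t|\Phi(t)|\ge2^{-k_1-1}e^{-3\epsilon M/8}.\tag{4.6}$$

It remains to exclude cancellation in (4.5). We have

$$\Lambda=\sum_{I\subset\{1,\dots,L\}}v^I\,\Phi\Big(\sum_{l\in I}2^{-l}\Big).$$

This is a multilinear polynomial in $v$ whose coefficients are exactly the values of $\Phi$.

Let $w,w'$ be complex numbers with $\max(|w|,|w'|)=\mu>0$. At most one $v\in\{1,\dots,W\}$ satisfies $|wv+w'|<\mu/(2W+1)$. Indeed, two such values would give $|w|<2\mu/(2W+1)$ and then $|w'|<\mu$.

Hence substituting a random value for one variable divides the largest modulus of a coefficient by at most $2W+1$, except with probability $1/W$. Substitute the $L$ variables in turn. By (4.6) we get $|\Lambda|\ge\Lambda_1$, except with probability $L/W=1/10$.

The three failure probabilities add up to less than $1/3$. □

## 5. CLASSIFICATION OF UTILITY FUNCTIONS

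We use the randomized Exponential Time Hypothesis (see [10]) in its almost-everywhere form. Formulas have no repeated clauses, so their length is polynomial in the number $r$ of variables.

**(H)** *There is a rational $\delta\in(0,1)$ with the following property. For every randomized algorithm there are only finitely many $r$ for which it decides all 3-CNF formulas with $r$ variables in time $2^{\delta r}$, with error probability at most $1/3$.*

**Theorem 5.1.** *Let $u\in\mathcal U$. Fix the task (VAL), or (SOL), or, if $u$ is a CRT-utility, (PEN).*

*(i) If $\rho$ is polynomially bounded, the task can be performed in deterministic polynomial time.*

*(ii) Assume (H). Suppose a deterministic or bounded-error randomized algorithm performs the task within a nondecreasing time bound $T(N)\ge1$, even if only for coefficients with at most two values. Then*

$$k^aT(k^a)\ge\rho(k)^{\delta/20}\qquad\text{for all large }k.\tag{5.1}$$

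*Thus, under (H), the task can be performed in polynomial time if and only if $\rho$ is polynomially bounded.*

**Proof:** Part (i) follows from Theorem 3.1.

For (ii), use the given algorithm as the oracle in Theorem 4.1. Its error probability can be made negligible by taking medians of repeated runs. This also works for (SOL), since our queries are on segments, where the nearly optimal points form an interval.

Let $a_1$ be the constant of Theorem 4.1, and let $r=r(k)$ be the largest integer with $k^{a_1}8^r\le\rho(k)$. By Theorem 2.1(ii), $r\le O(k)$. Choose $a\ge a_1$ so that, for large $k$, the whole procedure on formulas with $r(k)$ variables takes time at most $k^aT(k^a)$.

Suppose (5.1) fails for infinitely many $k$. For these $k$ we have $k^{a_1}\le\rho(k)^{1/20}$, and therefore $\rho(k)^{19/20}\le8^{r+1}$. So $r\to\infty$ along them, and eventually $\rho(k)\le2^{4r}$. Both $k$ and the running time are then at most $2^{\delta r/5}$.

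Now consider the following algorithm for a formula with $r$ variables. For every $k$ with $2\le k\le2^{\delta r/5}$, run the procedure $Cr$ times, and stop any run that exceeds $2^{\delta r/5}$ steps. Accept if, for some $k$, a majority of the runs accept.

For large $r$ this takes less than $2^{\delta r}$ steps. By Theorem 4.1(i) and a union bound over $k$, it rejects unsatisfiable formulas with probability at least $2/3$. By Theorem 4.1(ii), for infinitely many $r$ it accepts every satisfiable formula with probability at least $2/3$. This contradicts (H). □

**Remark 5.1.** The almost-everywhere form allows for utilities whose rank is large only at sparse accuracies. If $\log\rho(k)/\log k\to\infty$, the ordinary randomized Exponential Time Hypothesis already excludes polynomial time. To see this, apply Theorem 4.1 with $k=\lceil2^{\eta r}\rceil$ for arbitrarily small $\eta>0$.

We now determine the rank for several families, beginning with the tractable side.

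**Proposition 5.1.** *Let $u\in\mathcal U$ be smooth on $(0,1)$, and suppose that for some constants $M,\sigma$*

$$|u^{(l)}(t)|\le\frac{M^{l+1}(l!)^\sigma}{\min(t,1-t)^l}\qquad(l\ge1,\ 0<t<1).$$

*Then $\rho$ is polynomially bounded. This covers every $u\in\mathcal U$ that is analytic on $[0,1]$, and every HARA utility in $\mathcal U$.*

**Proof:** We may assume $\sigma\ge2$. For a dyadic piece of depth $d$ and $s\in[\frac16,\frac23]$, the point $\psi(s)$ is at distance at least $2^{-d}/6$ from $\{0,1\}$. By Leibniz's rule, $|G^{(l)}|\le M_1^{l+1}(l!)^\sigma$, with $M_1$ independent of the piece.

Hence $|\hat G(\xi)|\le M_2\exp(-|\xi|^{1/\sigma}/M_2)$ and $|S_G(k)|=O(k^\sigma)$, uniformly over the dyadic pieces. Apply Theorem 2.1(ii).

A HARA utility in $\mathcal U$ is either analytic on $[0,1]$ or equal to $t^\gamma$ with $0<\gamma<1$. In the latter case $|u^{(l)}(t)|\le l!\,t^{-l}$. □

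By contrast, one interior jump in a derivative of any order makes the rank exponential.

**Proposition 5.2.** *Let $u\in\mathcal U$, $t_0\in(0,1)$ and $m\ge1$. Suppose that near $t_0$ the function $u$ is of class $C^{m-1}$, is of class $C^{m+1}$ on each closed side of $t_0$, and has a jump in $u^{(m)}$ at $t_0$. Then $\rho(k)=2^{\Theta(k)}$. The tasks (VAL) and (SOL), and (PEN) if $u$ is a CRT-utility, are NP-hard under randomized Turing reductions.*

**Proof:** Let $\psi$ map $[0,1]$ onto a small neighborhood of $t_0$, with $\psi(\frac13)=t_0$. Since $\chi(\frac13)=1$, the derivative $G^{(m)}$ has a jump $\Delta\ne0$ at $\frac13$ and no other jump. Integration by parts and the Riemann–Lebesgue lemma give

$$\hat G(\xi)=(2\pi i\xi)^{-m-1}\big(\Delta\,e(-\xi/3)+o(1)\big).$$

So $|S_G(k)|$ is at least a constant multiple of $2^{k/(m+1)}$ for large $k$, and Theorem 2.1 gives $\rho(k)=2^{\Theta(k)}$. Theorem 4.1 now applies with $k=O(r)$. □

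As an illustration, let the risk tolerance be $\min(1+t,\frac32)$. Up to normalization,

$$u(t)=\begin{cases}\log(1+t)&\text{if }t\le\frac12,\\[2pt]\log\frac32+1-e^{-(2t-1)/3}&\text{if }t\ge\frac12.\end{cases}$$

This is a twice continuously differentiable CRT-utility. Either formula, used alone on $[0,1]$, gives polynomial-time problems. But $u'''$ jumps from $16/27$ to $8/27$ at $\frac12$, so for the spliced utility all three tasks are NP-hard in the above sense.

The last result shows that smoothness is not the criterion, and that under (H) intermediate complexities occur.

**Proposition 5.3.** *The class $\mathcal U$ contains:*

*(i) a CRT-utility which has a fifth derivative nowhere, and for which all three tasks take polynomial time;*

*(ii) an infinitely differentiable CRT-utility with $\rho(k)=k^{\Theta(\log k)}$. For it the three tasks take time $N^{O(\log N)}$ and, under (H), require time $N^{\Omega(\log N)}$.*

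**Proof:** Let $u_0\in\mathcal U$ have derivative proportional to $\exp(-2\sqrt{1+t})$. It is analytic, and its risk tolerance $\sqrt{1+t}$ has negative second derivative on $[0,1]$. Suppose $g\in C^4[0,1]$ is polynomial-time computable and $g(0)=g(1)=0$. Then $u=u_0+\eta g$ is a CRT-utility in $\mathcal U$ for every sufficiently small rational $\eta>0$.

(i) Take $g(t)=\sum_{l\ge1}2^{-5l}\sin(2^l\pi t)$. Its fourth derivative is a multiple of $\sum_l2^{-l}\sin(2^l\pi t)$, which is nowhere differentiable [9]. Truncating the series after $O(k)$ terms shows that $\rho_u$ is polynomially bounded.

(ii) Put $n_l=2^{\lceil\log_2l\rceil^2}$ and

$$g(t)=\sum_{l\ge1}2^{-l}\sum_{\nu=1}^{n_l}\sin(4\pi\nu t).$$

This function is infinitely differentiable, since $\sum_l2^{-l}n_l^p<\infty$ for every $p$. The inner sum is the imaginary part of

$$e(2t)\prod_{0\le j<\log_2n_l}\big(1+e(2^{j+1}t)\big),$$

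and $O(k)$ values of $l$ give accuracy $2^{-k}$. Hence $g$ is polynomial-time computable, and $\rho_u(k)\le k^{O(\log k)}$.

Conversely, $\eta g$ is within $2^{1-k}$ of an exponential sum with $R=\rho_u(k)+\rho_{u_0}(k)$ terms. On $[0,\frac12]$ with normalized measure, the kernel $\eta g(s+s')$ therefore has at most $R$ singular values above $2^{1-k}$. Since $g$ has period $\frac12$, these singular values are the moduli of the Fourier coefficients of $\eta g$. At least $n_l$ of them are at least $\eta2^{-l-1}$. Taking $l=k-O(1)$ gives $R\ge k^{\Omega(\log k)}$, while $\rho_{u_0}$ is polynomially bounded by Proposition 5.1.

The time bounds follow from Theorems 3.1 and 5.1. □
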